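# Approximating Euclidean Markov Decision Processes over Unbounded Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite partition of the state space turns a Euclidean Markov decision process into an imprecise one, which gives lower and upper bounds on the optimal expected cost. Jaeger, Bacci, Bacci, Larsen and Jensen proved that for continuous models and a fixed finite horizon these bounds meet under refinement. They conjectured the same for the total cost of infinite runs. We settle this conjecture. The lower bounds always converge. The upper bounds can fail to converge along every sequence of convex partitions, even in smooth models with one action. However, every continuous model has a qualitative partition, with at most $3^{|Act|}+1$ regions, such that the conjecture holds for all sequences that refine it. The upper bounds then converge uniformly, at a linear rate for Lipschitz models, with no assumption of discounting, termination or strictly positive costs. More generally, under a Doeblin condition the infinite-horizon error is within a constant factor of the error of a single step. We also give a necessary and sufficient condition for convergence along an arbitrary refinement sequence.

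## 1 Introduction

In a Markov decision process (MDP) a controller repeatedly chooses an action, pays a cost, and moves to a random new state. When the states are positions, times or other continuous quantities, the process is called a Euclidean MDP (EMDP). Its optimal expected cost can rarely be computed exactly. One remedy is to divide the state space into finitely many regions and let an adversary resolve the uncertainty within each region. The result is an imprecise MDP (IMDP). A cooperative adversary gives a lower bound on the optimal cost, and a hostile one gives an upper bound.

Jaeger et al. [6] studied this construction for compact state spaces, continuous costs, and transitions that are continuous in total variation. Their main result, Theorem 4, says that for each fixed horizon $N$ the influence of the adversary on the first $N$ steps vanishes as the regions shrink. Their Conjecture 1 asserts that both bounds also converge to the optimal total cost when the horizon is unbounded.

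An example shows the difficulty. A particle moves at random inside a disc, at no cost, and never leaves it. Just outside the disc it has a small chance of entering an expensive area. Every grid has a cell that crosses the circle. Whenever the particle visits this cell, the adversary can treat it as being outside. Refinement reduces the risk per visit, but the number of visits is unlimited, so the expensive area is still reached almost surely.

The grid here misrepresents which states have cost zero. We show that mistakes about zero and infinite costs are the only obstacle to convergence. Our contributions are the following.

- We prove the lower half of the conjecture and refute the upper half (Theorem 1).
- We prove the conjecture, for **every** continuous EMDP, along all sequences that refine one fixed finite partition. This partition depends only on which costs and probabilities are zero. The upper bounds converge uniformly, at the optimal rate (Theorem 3).
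- We derive this from a result that needs no continuity: under a Doeblin condition, the infinite-horizon error and the one-step error agree up to a constant factor (Theorem 2).
- For strategies of bounded cost, we make both estimates of [6, Theorem 4] independent of the horizon (Theorem 4).
- We describe the limit of the upper bounds along an arbitrary refinement sequence, and determine exactly when it is correct (Theorem 5 and Corollary 2).

**Related Work.** Abstraction of finite MDPs by games is due to Kwiatkowska, Norman and Parker [7]. The closest work to ours is [6], whose model and abstraction we use. Gracia and Lahijanian [3] recently proved asymptotic optimality for a general class of uncertain MDP abstractions, again over a finite horizon. Finite approximations for discounted and average cost are treated in [10]. For discounted problems, bounds on the aggregation error by one-step errors go back to Whitt [14] and to Tsitsiklis and Van Roy [13]. Theorem 2 is an undiscounted counterpart of these.

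For unbounded horizons, Tkachev and Abate [11] identified absorbing sets as the obstacle to approximation, and observed that an arbitrarily small leak can change an infinite-horizon value completely. Our counterexamples use this mechanism, and our transient sets extend a notion of theirs to several actions. Controlled processes are studied in [12]. Grover et al. [4] obtain converging bounds for reachability, assuming a Lipschitz value function and an absorption property. Majumdar, Mallik and Soudjani [8] approximate qualitative winning regions on grids and leave convergence to future work. Theorem 3 assumes neither absorption nor regularity of the value function.

Several of our tools are classical. Computing qualitative information first is standard for finite MDPs [1]. For Doeblin conditions and drift inequalities see [9]. Hansen [5] bounds errors in shortest path problems by a Bellman residual times an expected number of steps. The cost perturbation in Corollary 2(a) follows Bertsekas [2]. The step that lets us combine these tools is Proposition 1, which bounds time by cost even when costs vanish outside the goal and strategies need not terminate.

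Proofs are given in the appendix.

## 2 Euclidean MDP and Expected Cost

All sets and functions are Borel. We write $\|f\|$ for the supremum norm, $\operatorname{osc}_B f=\sup_B f-\inf_B f$, and $d_{tv}(P,P')=\sup_B|P(B)-P'(B)|$. By convention $0\cdot\infty=0$, $\inf\emptyset=\min\emptyset=\infty$ and $\sup\emptyset=0$.

**Definition 1 (Euclidean MDP [6]).** An EMDP $\mathcal M=(S,G,Act,T,C)$ consists of a state space $S\subseteq\mathbb R^K$, a goal set $G\subseteq S$, a finite action set $Act$, a transition kernel $T(s,a,\cdot)$ on $S$, and costs $C(s,a)\ge0$. For $s\in G$ we require $T(s,a,G)=1$ and $C(s,a)=0$. The EMDP is *continuous* if $S$ is compact and, for each $a$, the maps $C(\cdot,a)$ and $T(\cdot,a)$ are continuous, the latter for $d_{tv}$.

We assume throughout that $C\le\bar c<\infty$, which is automatic for continuous EMDPs.

We call $\mathcal M$ *totally bounded* if, for every $\epsilon>0$, the space $S$ splits into finitely many sets on each of which every $C(\cdot,a)$ and every $T(\cdot,a)$ varies by at most $\epsilon$. Continuous EMDPs are totally bounded. So are models that are uniformly continuous on each of finitely many pieces, such as models whose cost jumps at the boundary of the goal.

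A *strategy* assigns a distribution on $Act$ to each state. With an initial state it generates a run $s_0a_0s_1a_1\cdots$. Let $V(s)$ be the infimum over strategies of $\mathbb E\sum_{n\ge0}C(s_n,a_n)$ when $s_0=s$. For $f:S\to[0,\infty]$ put

$$T_af(s)=\int f(t)\,T(s,a,dt),\qquad \mathcal Lf=\min_a\big(C(\cdot,a)+T_af\big),\qquad V_n=\mathcal L^n0 .$$

We use the following standard facts [6, Proposition 2 and Theorem 1]:

$$V_n\uparrow V,\qquad V=\mathcal LV,\qquad \mathcal Lf\le f\ \Rightarrow\ V\le f. \tag{1}$$

If a deterministic strategy $\sigma$ satisfies $C(s,\sigma(s))+T_{\sigma(s)}f(s)\le f(s)$ for all $s$, then iteration shows that its expected cost is at most $f$. Define

$$Q(s,a)=C(s,a)+T_aV(s),\qquad Z=\{V=0\},\qquad F=\{V<\infty\}.$$

An action $a$ is *optimal* at $s$ if $Q(s,a)=V(s)$. Choosing optimal actions gives an optimal strategy. We have $G\subseteq Z\subseteq F$, and $Z=G$ if all costs outside $G$ are positive. Let $\rho=\inf\{n\ge0:s_n\in Z\}$.

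### 2.1 Time and Cost in EMDPs

For $B\subseteq S$ let $g_0=1_B$ and $g_{k+1}=1_B\max_aT_ag_k$. Thus $g_k(s)$ is the largest probability, over all ways of choosing actions, that $s_0,\dots,s_k$ all lie in $B$. We call $B$ *transient* if $\|g_m\|<1$ for some $m\ge1$.

**Definition 2 (Doeblin EMDP).** An EMDP is *Doeblin* if every decreasing sequence of subsets of $S\setminus G$ with empty intersection contains a transient set.

This only prevents the process from lingering in vanishing sets. It does not require that the goal can be reached.

**Lemma 1.** *An EMDP is Doeblin in each of the following cases.*

- *(a) It is totally bounded.*
- *(b) $S$ is compact and $T$ is strong Feller, that is, $T_af$ is continuous for every bounded $f$.*
- *(c) $S$ is bounded and, for some $m\ge1$, the law of $s_m$ has a Lebesgue density on $S\setminus G$ that is bounded uniformly over $s_0$ and over all ways of choosing actions.*
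- *(d) $S\setminus G$ is transient.*

*In cases (a) and (b), $\sup_{s,a}T(s,a,B_n)\to0$ whenever $B_n\downarrow\emptyset$.*

The next proposition replaces the discount factor in our error estimates.

**Proposition 1.** *In a Doeblin EMDP, $b:=\sup_FV$ is finite. Moreover, there are a constant $\kappa>0$ and a bounded function $h\ge0$, vanishing on $Z$, such that*

$$T_ah(s)\le h(s)-1+\kappa C(s,a)\qquad(s\notin Z,\ a\in Act). \tag{2}$$

*Consequently, however the actions are chosen, and for all $N\le\infty$,*

$$\mathbb E[\rho\wedge N]\le\|h\|+\kappa\,\mathbb E\sum_{n<\rho\wedge N}C(s_n,a_n). \tag{3}$$

For a Doeblin EMDP we fix such $h$ and $\kappa$, and put

$$R=\max\{1,\ \|h\|+\kappa b\}.$$

For instance, if all costs outside $G$ are at least $c_0>0$, one can take $h=0$ and $\kappa=1/c_0$.

**Definition 3 (Qualitative partition).** The partition $\mathcal A_*$ of $S$ is generated by $G$ and the sets $\{Q(\cdot,a)=0\}$ and $\{Q(\cdot,a)=\infty\}$, for $a\in Act$.

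It has at most $3^{|Act|}+1$ regions. Although it is defined through $Q$, it does not depend on the magnitudes of costs or probabilities.

**Proposition 2.** *Let two Doeblin EMDPs share $S$, $G$ and $Act$. Suppose that their costs vanish at the same pairs $(s,a)$, and that for each $(s,a)$ their transition distributions have the same null sets. Then they have the same qualitative partition.*

## 3 Imprecise MDP

A *partition* $\mathcal A$ always consists of finitely many nonempty regions, each contained in $G$ or disjoint from it. We write $[s]$ for the region of $s$, and $\delta(\mathcal A)$ for the largest diameter of a region. Functions on $\mathcal A$ are identified with functions on $S$ that are constant on regions. The *imprecision* of $\mathcal A$ is

$$\omega(\mathcal A)=\max_{\nu\in\mathcal A,\ a\in Act}\ \sup_{s,s'\in\nu}\ \max\big\{|C(s,a)-C(s',a)|,\ d_{tv}(T(s,a),T(s',a))\big\}.$$

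For a continuous EMDP, $\omega(\mathcal A)\to0$ as $\delta(\mathcal A)\to0$. If costs and transitions are Lipschitz, then $\omega(\mathcal A)=O(\delta(\mathcal A))$.

**Definition 4 (Induced IMDP [6]).** The IMDP $\mathcal M_{\mathcal A}$ has the regions as its states. Its cost set $C^*(\nu,a)$ is the closure of $\{C(s,a):s\in\nu\}$. Its transition set $T^*(\nu,a)$ is the closure of the set of distributions that the measures $T(s,a)$, $s\in\nu$, induce on $\mathcal A$. An *adversary* selects an element of each of these sets for every pair $(\nu,a)$.

### 3.1 Value Iteration for IMDPs

For $f:S\to[0,\infty]$ and $\nu\in\mathcal A$ define

$$\mathcal L^-f(\nu)=\min_a\big(\inf_\nu C(\cdot,a)+\inf_\nu T_af\big),\qquad \mathcal L^+f(\nu)=\min_a\big(\sup_\nu C(\cdot,a)+\sup_\nu T_af\big).$$

By [6, Theorem 2], the lower and upper expected costs of $\mathcal M_{\mathcal A}$ are

$$V^-_{\mathcal A}=\sup_n(\mathcal L^-)^n0,\qquad V^+_{\mathcal A}=\sup_n(\mathcal L^+)^n0 .$$

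We take these formulas as definitions. The closures in Definition 4 do not affect them, because all iterates are finite.

The operators are monotone and $\mathcal L^-\le\mathcal L\le\mathcal L^+$. Hence $V^-_{\mathcal A}\le V\le V^+_{\mathcal A}$. Refinement increases $\mathcal L^-$ and decreases $\mathcal L^+$, so it improves both bounds. By monotone convergence and finiteness of $Act$, the operator $\mathcal L^+$ commutes with increasing limits. Therefore

$$V^+_{\mathcal A}=\mathcal L^+V^+_{\mathcal A},\qquad \mathcal L^+u\le u\ \Rightarrow\ V^+_{\mathcal A}\le u. \tag{4}$$

A strategy that attains the minimum in $\mathcal L^+V^+_{\mathcal A}$ has expected cost at most $V^+_{\mathcal A}$ in $\mathcal M$. Our estimates for the upper bound therefore also apply to this strategy.

Infinite costs call for a variant of the lower bound. Say that $\mathcal A$ *separates infinite costs* if, on each region, each $Q(\cdot,a)$ is finite throughout or infinite throughout. For such a partition, let $\mathcal L^\circ$ be $\mathcal L^-$ with the minimum restricted to actions of finite $Q$. The *pruned lower bound* is $V^\circ_{\mathcal A}=\sup_n(\mathcal L^\circ)^n0$.

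If $V$ is finite in a Doeblin EMDP, then $Q$ is finite by Proposition 1. In that case every partition separates infinite costs, and $V^\circ_{\mathcal A}=V^-_{\mathcal A}$.

## 4 Approximation by Partitioning

In our notation, Conjecture 1 of [6] reads as follows.

> Let $\mathcal M$ be continuous, let each $\mathcal A_{i+1}$ refine $\mathcal A_i$, and let $\delta(\mathcal A_i)\to0$. Then $V^-_{\mathcal A_i}(s)$ and $V^+_{\mathcal A_i}(s)$ converge to $V(s)$ for every $s$.

Its lower half follows quickly from finite-horizon estimates. Its upper half is false.

**Theorem 1.**

*(a) In any EMDP, $\omega(\mathcal A_i)\to0$ implies $V^-_{\mathcal A_i}\to V$ pointwise.*

*(b) There is a continuous EMDP on a rectangle, with one action, $C^\infty$ cost and transition density, and bounded $V$, that has the following property. At all states of a disc, $V=0$, whereas $V^+_{\mathcal A}\ge1$ for every partition into convex regions with $\delta(\mathcal A)\le1$.*

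*(c) There is also a smooth one-action EMDP on a rectangle whose costs are positive outside the goal, and in which $V=2$ and $V^+_{\mathcal A}=\infty$ on a disc, for every partition into convex regions.*

The models are constructed in Section 5. We now turn to positive results.

### 4.1 The Error of One Step and of All Steps

We first transfer inequality (2) to the abstraction. Call a partition of a Doeblin EMDP *fine* if

$$\operatorname{osc}_\nu T_ah+\kappa\operatorname{osc}_\nu C(\cdot,a)\le\tfrac12\qquad(\nu\in\mathcal A,\ a\in Act).$$

Fine partitions exist, because the condition involves finitely many bounded functions. Refinements of a fine partition are fine. Any partition with $(\|h\|+\kappa)\,\omega(\mathcal A)\le\frac12$ is fine.

**Lemma 2.** *Let $\mathcal A$ be fine and put $\hat h(\nu)=\inf_\nu h$. Then $\hat h$ vanishes on the regions that meet $Z$. For every other region $\nu$, and all $a$, $P\in T^*(\nu,a)$ and $c\in C^*(\nu,a)$,*

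$$\sum_{\nu'}P(\nu')\hat h(\nu')\le\hat h(\nu)-\tfrac12+\kappa c. \tag{5}$$

The *one-step errors* of $\mathcal A$ are

$$\Delta^+=\sup_F(\mathcal L^+V-V),\qquad \Delta^-=\sup_F(V-\mathcal L^-V).$$

They measure the effect of an adversary who acts in the first step only.

**Theorem 2.** *Let $\mathcal A$ be a fine partition of a Doeblin EMDP.*

*(a) If $\mathcal L^+V=0$ on $Z$ and $\Delta^+\le1/(4\kappa)$, then*

$$\Delta^+\le\sup_F(V^+_{\mathcal A}-V)\le4R\,\Delta^+ .$$

*(b) If $\mathcal A$ separates infinite costs, then $V^\circ_{\mathcal A}\le V$, $V^\circ_{\mathcal A}=\infty$ outside $F$, and*

$$\Delta^-\le\sup_F(V-V^\circ_{\mathcal A})\le3R\,\Delta^- .$$

The constant $R$ does not depend on the partition, so the theorem gives the exact order of the error for each model.

Every refinement of $\mathcal A_*$ separates infinite costs. It also satisfies $\mathcal L^+V=0$ on $Z$, because an optimal action at $s\in Z$ has $Q=0$ on all of $[s]$. This leads to our main result.

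**Theorem 3.** *Let $\mathcal M$ be continuous, or more generally totally bounded. Put*

$$\omega_0=\frac1{2\|h\|+4\kappa(1+b)},\qquad \Lambda=4R(1+b).$$

*If $\mathcal A$ refines $\mathcal A_*$ and $\omega(\mathcal A)\le\omega_0$, then at every state*

$$V-\Lambda\,\omega(\mathcal A)\ \le\ V^\circ_{\mathcal A}\ \le\ V\ \le\ V^+_{\mathcal A}\ \le\ V+\Lambda\,\omega(\mathcal A). \tag{6}$$

*In particular, the conjecture holds for every sequence in which some partition refines $\mathcal A_*$. If $V$ is finite, then $V^\circ_{\mathcal A}=V^-_{\mathcal A}$, and the first inequality holds whether or not $\mathcal A$ refines $\mathcal A_*$.*

Any sequence of grids can thus be repaired by intersecting it with $\mathcal A_*$. This multiplies the number of regions by at most $3^{|Act|}+1$. If $0<V<\infty$ outside the goal, then every partition already refines $\mathcal A_*$, and the original conjecture holds with the uniform rate (6).

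Theorem 2 also applies when transitions are not continuous in total variation. Write $\operatorname{gap}(\mathcal A)=\sup_F(V^+_{\mathcal A}-V^\circ_{\mathcal A})$.

**Corollary 1.** *Let $\mathcal M$ be Doeblin. In (a) and (b), let $S$ be compact and $C$ continuous.*

- *(a) If $T$ is strong Feller, then $\operatorname{gap}(\mathcal A)\to0$ as $\delta(\mathcal A)\to0$ among the refinements of $\mathcal A_*$.*
- *(b) If $V$ is finite and each $T_a$ maps continuous functions to continuous functions, the same holds among the refinements of any fixed fine refinement of $\mathcal A_*$.*
- *(c) Without any continuity, for $0<\epsilon<1$ there is a partition with $O(\epsilon^{-|Act|-1})$ regions and $\operatorname{gap}(\mathcal A)\le\epsilon$. The implied constant depends on $\mathcal M$.*

### 4.2 Arbitrary Strategies

Theorem 4 of [6] compares two adversaries against a given strategy $\tau$ on $\mathcal A$, with a granularity that depends on the horizon. We remove this dependence for strategies of bounded cost. Example 5 shows that some restriction on $\tau$ is needed.

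Stop each run of $\mathcal M_{\mathcal A}$ when it enters a region that meets $Z$. When $Z=G$, stopping does not change any cost. For a given initial region, let $P^N_{\tau,\alpha}$ be the law of the first $N$ steps of the stopped run under the adversary $\alpha$. Let $\mathbb E^N_{\tau,\alpha}$ be their expected cost.

**Theorem 4.** *Let $\mathcal M$ be Doeblin, $\beta\ge0$, and $R_\beta=2(\|h\|+\kappa\beta)$. Let $\mathcal A$ be fine with $R_\beta\,\omega(\mathcal A)\le\frac12$. Suppose that, for at least one adversary $\alpha$, the strategy $\tau$ has $\mathbb E^\infty_{\tau,\alpha}\le\beta$ from every region. Then for all adversaries $\alpha^+,\alpha^-$, all initial regions and all $N\le\infty$,*

$$|\mathbb E^N_{\tau,\alpha^+}-\mathbb E^N_{\tau,\alpha^-}|\le4R_\beta(1+\beta)\,\omega(\mathcal A),\qquad d_{tv}(P^N_{\tau,\alpha^+},P^N_{\tau,\alpha^-})\le2R_\beta\,\omega(\mathcal A).$$

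### 4.3 Arbitrary Refinement Sequences

Let $\mathcal A_0,\mathcal A_1,\dots$ be successive refinements with $\omega(\mathcal A_i)\to0$. We assume no relation to $\mathcal A_*$. The EMDP is then totally bounded, and hence Doeblin. The functions $U_i=V^+_{\mathcal A_i}$ decrease to a limit $U\ge V$. With $[s]_i$ the region of $s$ in $\mathcal A_i$, put

$$Q_i(s,a)=\sup_{[s]_i}C(\cdot,a)+\sup_{[s]_i}T_aU_i .$$

Call $a$ *certified* at $s$ if $Q_i(s,a)<\infty$ for some $i$.

**Theorem 5.** *For every state $s$,*

$$U(s)=\inf_\sigma\ \mathbb E_{s,\sigma}\Big[\sum_{n<\rho}C(s_n,a_n)+U(s_\rho)1_{\{\rho<\infty\}}\Big], \tag{7}$$

*where $\sigma$ ranges over the strategies that, started at $s$, almost surely use only certified actions before time $\rho$. Moreover, $U=V$ on $S$ if and only if*

1. *every state of $F$ has a certified optimal action, and*
2. *$U=0$ on $Z$.*

*If $Z=G$, then condition 2 is automatic, and $U$ is exactly the optimal cost achievable with certified actions.*

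Both conditions ask only whether certain quantities are finite or zero. Examples 1 and 2 show that either can fail while the other holds. For two classes of models we obtain criteria that do not mention partitions.

**Corollary 2.** *Let $\mathcal M$ be continuous.*

*(a) Suppose that $V$ is finite and that each $V(s)$ is the infimum of the costs of strategies that reach $G$ almost surely from $s$. Then the conjecture holds for all sequences.*

*(b) Suppose that $Z=G$ and that $S\setminus G$ is closed or connected. Then the conjecture holds for all sequences if and only if every $s\in F\setminus G$ has an optimal action $a$ such that $Q(\cdot,a)$ is finite near $s$. In the connected case, this means that $V$ is finite everywhere or infinite on all of $S\setminus G$.*

## 5 Examples

### 5.1 Failure of the Upper Bounds

Let $S=[-2,2]\times[-2,6]$, with states $s=(x,y)$. Let $D$ be the closed unit disc, and put $H=\{3\le y\le4\}$ and $G=\{y\ge5\}$.

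**Lemma 3.** *Every finite partition of $S$ into convex sets has a region $\nu_0$ with positive area both inside and outside $D$.*

Choose distributions $\mu_D,\mu_H,\mu_G$ with $C^\infty$ densities. The density of $\mu_D$ is positive exactly on the interior of $D$. The other two have compact support in the interiors of $H$ and $G$, respectively. Choose a smooth $\varphi:S\to[0,1]$ that vanishes exactly on $D$ and equals $1$ for $y\ge2$.

Examples 1 and 2 have one action and transitions

$$T(s)=(1-\varphi(s))\,\mu+\varphi(s)\big((1-\chi(y))\,\mu_H+\chi(y)\,\mu_G\big),$$

where $\mu$ and the smooth $[0,1]$-valued function $\chi$ are specified below. In both examples the goal is absorbing and the EMDP is continuous.

**Example 1 (Theorem 1(b)).** Take $\mu=\mu_D$, with $\chi=0$ for $y\le2$ and $\chi=1$ for $y\ge3$. Let $C$ be smooth with values in $[0,1]$, equal to $1$ on $H$, and equal to $0$ for $y\le2$ and for $y\ge5$. Then $V=0$ on $D$, $V=1$ on $H$, and $V\le2$ everywhere.

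Let $\mathcal A$ have convex regions and $\delta(\mathcal A)\le1$. Put $m=\int V^+_{\mathcal A}\,d\mu_D$. By (4), $V^+_{\mathcal A}\ge m$ on $D$. Pick $s_*\in\nu_0\setminus D$. Its second coordinate is at most $2$, so (4) and $V^+_{\mathcal A}\ge V$ give

$$V^+_{\mathcal A}(\nu_0)\ge(1-\varphi(s_*))\,m+\varphi(s_*).$$

If $m<1$, the right side exceeds $m$. Since $\mu_D(\nu_0)>0$, integration against $\mu_D$ would give $m>m$. Hence $V^+_{\mathcal A}\ge m\ge1$ on $D$.

For small $\delta(\mathcal A)$, the regions that meet the support of $\mu_H$ lie in $H$. Let $u$ be $0$ on $G$, $1$ on the regions that meet $D$ or this support, and $2$ elsewhere. Then $\mathcal L^+u\le u$. So the upper bounds are eventually finite everywhere and equal to $1$ on $D$. Along a sequence of convex partitions, only condition 2 of Theorem 5 fails.

**Example 2 (Theorem 1(c)).** Take $\mu=\frac12(\mu_D+\mu_G)$. Let $\chi=0$ for $y\le4$, $\chi<1$ for $y<5$, and $\chi=1$ for $y\ge5$. Put $C=1-\chi$, which is positive exactly outside $G$.

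The set $H$ is absorbing and has cost $1$ per step. It is entered with positive probability from every state outside $D\cup G$, so $V=\infty$ at those states. On $D$ we have $V=2$. For a convex partition, $V^+_{\mathcal A}(\nu_0)=\infty$ and $\mu(\nu_0)>0$. By (4), $V^+_{\mathcal A}=\infty$ on $D$. Here $Z=G$, and only condition 1 of Theorem 5 fails.

This example also explains the pruning in (6). In any partition, some region $\nu$ contains a sequence of points outside $D\cup G$ that converges to the circle. Along it $T(s)\to\mu$ in total variation. The bounded iterates $W_n=(\mathcal L^-)^n0$ therefore satisfy $W_{n+1}(\nu)\le1+\int W_n\,d\mu\le2$. So every partition has states with $V^-_{\mathcal A}\le2$ and $V=\infty$.

**Example 3 (Strategies on grids).** On the same $S$, take an empty goal and two actions, both leading to the uniform distribution on $S$. Let their costs be $\varphi$ and the density of $\mu_D$. One of the two is free at each state, so $V=0$. A strategy that is constant on $\nu_0$, even a randomized one, pays a fixed positive expected cost in each step after the first. Thus every strategy defined on a convex partition has infinite cost. The adequacy of strategies on partitions, discussed after the conjecture in [6], can therefore fail for grids over an unbounded horizon.

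### 5.2 Sharpness of the Hypotheses

**Example 4.** Let $S=[0,1]$, $G=\{0\}$ and $C(s)=s$, with the deterministic transition $s\mapsto s/2$. Then $V(s)=2s$. By (4), $V^+_{\mathcal A}(s)\ge s+V^+_{\mathcal A}(s/2)$. If $V^+_{\mathcal A}(s)$ were finite for some $s>0$, the function $V^+_{\mathcal A}$ would take infinitely many values. Hence $V^+_{\mathcal A}=\infty$ on $(0,1]$ for every partition. The Doeblin condition cannot be omitted from Corollary 1(b) or (c).

**Example 5.** Let $S=[1,2]$ and $C(s)=s$, with an empty goal and uniform transitions. Partition $S$ into intervals of length $\delta$. The $N$-step costs under the two extreme adversaries differ by $N\delta$, so Theorem 4 needs a restriction on the cost of $\tau$. If instead every state moves directly to an added goal point, then $\sup(V^+_{\mathcal A}-V)=\delta=\omega(\mathcal A)$. The rate in (6) is therefore optimal.

## 6 Conclusion

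Shrinking the regions of a partition always recovers the optimal total cost of a continuous EMDP from below, but need not recover it from above. Respecting one finite qualitative partition removes the obstruction. The error over an unbounded horizon then has the same order as the error of one step.

The constants depend on the model, and we have given no general procedure for computing them or the partition $\mathcal A_*$. When the optimal cost is positive and finite outside the goal, $\mathcal A_*$ is trivial and ordinary grids suffice. Computing it for classes of symbolically described models is a natural next problem.

## A Total Variation and Drift

**Lemma 4.**

**A.** *If $0\le f\le M$, then $|\int f\,dP-\int f\,dP'|\le M\,d_{tv}(P,P')$. In particular, $\operatorname{osc}_\nu T_af\le M\omega(\mathcal A)$. Any two elements of $T^*(\nu,a)$, and any two elements of $C^*(\nu,a)$, are at distance at most $\omega(\mathcal A)$.*

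**B.** *Let $(Y_n)$ and $(d_n)$ be bounded processes adapted to $(\mathcal F_n)$, and let $r$ be a bounded stopping time. If $\mathbb E[Y_{n+1}\mid\mathcal F_n]\le Y_n+d_n$ on $\{n<r\}$, then $\mathbb EY_r\le\mathbb EY_0+\mathbb E\sum_{n<r}d_n$. The same holds with both inequalities reversed.*

**C.** *If $B$ is transient, there is a bounded $g\ge0$ such that $1+T_ag\le g$ on $B$ for all $a$.*

*Proof.* For **A**, write $f=\int_0^M1_{\{f>t\}}\,dt$. The last assertion holds because taking marginals and closures does not increase diameters. For **B**, take expectations in $Y_r-Y_0=\sum_n1_{\{n<r\}}(Y_{n+1}-Y_n)$.

For **C**, let $\theta=\|g_m\|<1$. Then $g_m\le\theta g_0$, and by induction $g_{k+m}\le\theta g_k$. So $g=\sum_kg_k$ is bounded. On $B$ we have $1+T_ag\le g_0+\sum_kg_{k+1}=g$. ∎

## B Proofs

### Proof of Lemma 1

Let $B_n\downarrow\emptyset$. In case (a), fix $\epsilon>0$ and choose one point from each set of the corresponding finite splitting. At these points $T(\cdot,a,B_n)\to0$. Hence $\limsup_n\sup_{s,a}T(s,a,B_n)\le\epsilon$, and $\epsilon$ was arbitrary. In case (b), the continuous functions $T_a1_{B_n}$ decrease to zero, and they do so uniformly by Dini's theorem. In both cases the function $g_1$ of $B_n$ has $\|g_1\|<1$ for large $n$.

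Now let $B_n\subseteq S\setminus G$. In case (c), $\|g_m\|$ is at most a constant times the Lebesgue measure of $B_n$, which tends to zero. Case (d) holds because subsets of transient sets are transient. ∎

### Proof of Proposition 1

**Step 1: $V$ is bounded on $F$.** The sets $\{n<V<\infty\}$ avoid $G$ and decrease to $\emptyset$. Choose $n$ for which this set, call it $B$, is transient. Take $g$ from Lemma 4C. Define $u=\min\{V,\ n+\bar cg\}$ on $F$ and $u=\infty$ elsewhere.

Since $u\le V$, we have $\mathcal Lu\le V$. Outside $B$ we have $u=V$, so $\mathcal Lu\le u$ there. At $s\in B$, an optimal action $a$ satisfies $T(s,a,F)=1$. Hence

$$\mathcal Lu(s)\le\bar c+n+\bar c\,T_ag(s)\le n+\bar cg(s).$$

Thus $\mathcal Lu\le u$ everywhere. By (1), $V\le n+\bar c\|g\|$ on $F$.

**Step 2: construction of $h$.** The sets $\{V>0,\ V_n\le1/n\}$, $n\ge1$, avoid $G$. They decrease to $\emptyset$ because $V_n\uparrow V$. Choose a new $n$ for which this set, again called $B$, is transient, and take the corresponding $g$.

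Let $\Phi=\sum_{k=0}^{n-1}V_k$, a bounded function. Summing $V_{k+1}\le C(\cdot,a)+T_aV_k$ over $0\le k<n$, and using $V_0=0$, gives

$$T_a\Phi-\Phi\ge V_n-nC(\cdot,a).$$

Put $\lambda=n(1+\|g\|)$, $\kappa=\lambda n$, and $h_0=g+\lambda(\|\Phi\|-\Phi)\ge0$. Then

$$h_0-T_ah_0\ge(g-T_ag)+\lambda V_n-\kappa C(\cdot,a).$$

On $B$ we have $g-T_ag\ge1$. Outside $B\cup Z$ we have $g-T_ag\ge-\|g\|$ and $\lambda V_n\ge1+\|g\|$. In both cases the right side is at least $1-\kappa C(\cdot,a)$.

Let $h=h_01_{S\setminus Z}$. Since $T_ah\le T_ah_0$, inequality (2) follows. Lemma 4B gives (3) for finite $N$, and monotone convergence gives it for $N=\infty$. ∎

### Proof of Proposition 2

First, $Z$ is the largest set $X$ in which every state $s$ has an action with $C(s,a)=0$ and $T(s,a,X)=1$. Indeed, $Z$ has this property because $V=\mathcal LV$. For any such $X$, applying (1) to $f=\infty\cdot1_{S\setminus X}$ gives $X\subseteq Z$. So the two EMDPs have the same $Z$.

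Next we prove the following description of $F$.

> $(*)$ $F$ is the largest set $X$ for which there is a strategy $\sigma$ such that, from each $x\in X$, the run almost surely stays in $X$ and has $\rho<\infty$ with positive probability.

By (3), the set $F$ has this property with an optimal strategy. Conversely, let $X$ and $\sigma$ have it. The sets

$$B_n=\{x\in X:\ P_{x,\sigma}(\rho\le n)<1/n\}$$

avoid $G$ and decrease to $\emptyset$. So some $B_n$ is transient, say with $\theta=1-\|g_m\|>0$. From any $x\in X$, one of $s_0,\dots,s_m$ lies in $X\setminus B_n$ with probability at least $\theta$. Hence $P_{x,\sigma}(\rho\le m+n)\ge\theta/n$.

The run stays in $X$, so this estimate can be iterated, and $\mathbb E_{x,\sigma}\rho<\infty$. Following $\sigma$ outside $Z$ and optimal actions in $Z$ costs at most $\bar c\,\mathbb E_{x,\sigma}\rho$. Thus $X\subseteq F$, which proves $(*)$.

For a fixed strategy and initial state, the laws of finite run prefixes in the two EMDPs have the same null sets, by induction on their length. The property in $(*)$ depends only on these null sets. So the two EMDPs have the same $F$.

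Finally, $Q(s,a)=0$ exactly when $C(s,a)=0$ and $T(s,a,Z)=1$. Since $V$ is bounded on $F$,

$$Q(s,a)<\infty\iff T(s,a,F)=1. \tag{8}$$

Both conditions agree in the two models. ∎

### Proof of Theorem 1

For (a), Lemma 4A gives $\|\mathcal Lf-\mathcal L^-f\|\le(1+\|f\|)\,\omega(\mathcal A)$ for bounded $f\ge0$. The operator $\mathcal L$ is nonexpansive, and $\|(\mathcal L^-)^k0\|\le k\bar c$. By induction,

$$V^-_{\mathcal A}\ge(\mathcal L^-)^N0\ge V_N-N(1+N\bar c)\,\omega(\mathcal A).$$

Hence $\liminf_iV^-_{\mathcal A_i}\ge V_N$ for all $N$. Now use $V_N\uparrow V$ and $V^-_{\mathcal A_i}\le V$.

Parts (b) and (c) are proved in Examples 1 and 2. ∎

### Proof of Lemma 2

The first assertion holds because $h=0$ on $Z$. Let $\nu\cap Z=\emptyset$ and $s,s'\in\nu$. Using $\hat h\le h$, inequality (2) and fineness,

$$T_a\hat h(s)\le T_ah(s')+\operatorname{osc}_\nu T_ah\le h(s')-1+\kappa C(s',a)+\operatorname{osc}_\nu T_ah\le h(s')-\tfrac12+\kappa c .$$

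Take the infimum over $s'$. This proves (5) for the distributions induced by states $s\in\nu$. It extends to their closure by continuity. ∎

### Proof of Theorem 2

**Part (a).** The left inequality follows from $V^+_{\mathcal A}=\mathcal L^+V^+_{\mathcal A}\ge\mathcal L^+V$.

For the right inequality write $\Delta=\Delta^+$, and define on regions

$$v(\nu)=\inf_\nu V,\qquad w=\hat h+\kappa v,\qquad u=v+4\Delta w .$$

We show that $\mathcal L^+u\le u$. This is trivial on regions disjoint from $F$, where $u=\infty$. On any other region $\nu$, let $a$ attain the minimum in $\mathcal L^+V(\nu)$, and put $c=\sup_\nu C(\cdot,a)$.

Suppose that $\nu$ meets $Z$. Then $\mathcal L^+V(\nu)=0$, so $c=0$ and $T(s,a,Z)=1$ for all $s\in\nu$. Since $u=0$ on $Z$, we obtain $\mathcal L^+u(\nu)=0$.

Suppose that $\nu$ does not meet $Z$. The definition of $\Delta$ gives $\mathcal L^+V(\nu)\le v(\nu)+\Delta$. Since $v\le V$, every $s\in\nu$ satisfies

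$$c+T_av(s)\le v(\nu)+\Delta. \tag{9}$$

Adding $\kappa$ times (9) to (5) cancels the cost:

$$T_aw(s)\le w(\nu)-\tfrac12+\kappa\Delta\le w(\nu)-\tfrac14 .$$

Adding $4\Delta$ times this inequality to (9) gives $c+T_au(s)\le u(\nu)$. Hence $\mathcal L^+u(\nu)\le u(\nu)$.

By (4), $V^+_{\mathcal A}\le u$. On $F$ we have $v\le V$ and $w\le R$, so $u\le V+4R\Delta$.

**Part (b).** Write $\Delta=\Delta^-$ and $W_N=(\mathcal L^\circ)^N0$. Each region lies in $F$ or is disjoint from it. Outside $F$ no action is retained, so $V^\circ_{\mathcal A}=\infty$ there.

A deleted action has $T_aV=\infty$ throughout its region. Hence $\mathcal L^\circ V=\mathcal L^-V\le V$. By induction, $W_N\le\mathcal L^-V\le V$ for all $N$. This proves $V^\circ_{\mathcal A}\le V$ and the left inequality.

For the right inequality, fix $N\ge1$ and a region $\nu_0\subseteq F$. If $a$ is retained at $\nu$, then every element of the compact set $T^*(\nu,a)$ is concentrated on regions in $F$. At each time $n<N$ and each region $\nu\subseteq F$, choose a retained action, a cost and a distribution that attain $\mathcal L^\circ W_{N-n-1}(\nu)$. This defines a process $\nu_0,\dots,\nu_N$ in $F$, with costs $c_n$, such that

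$$\mathbb E\sum_{n<N}c_n=W_N(\nu_0)\le b .$$

Let $r$ be the first $n<N$ for which $\nu_n$ meets $Z$, and let $r=N$ if there is none. By (5) and Lemma 4B,

$$\mathbb Er\le2(\|h\|+\kappa b)\le2R .$$

Put $\bar v(\nu)=\sup_\nu V$. Since $\bar v\ge V$, the definition of $\Delta$ gives

$$c_n+\mathbb E[\bar v(\nu_{n+1})\mid\nu_0,\dots,\nu_n]\ \ge\ \mathcal L^-V(\nu_n)\ \ge\ \bar v(\nu_n)-\Delta .$$

Another application of Lemma 4B yields

$$\bar v(\nu_0)\le W_N(\nu_0)+\Delta\,\mathbb Er+\mathbb E\,\bar v(\nu_r).$$

If $r<N$, then $\nu_r$ meets $Z$. So $\mathcal L^-V(\nu_r)=0$ and $\bar v(\nu_r)\le\Delta$. The event $r=N$ has probability at most $2R/N$, and on it $\bar v(\nu_r)\le b$. Therefore

$$\bar v(\nu_0)\le V^\circ_{\mathcal A}(\nu_0)+(2R+1)\Delta+2Rb/N .$$

Let $N\to\infty$ and use $R\ge1$. ∎

### Proof of Theorem 3

The EMDP is Doeblin by Lemma 1. The partition is fine because $(\|h\|+\kappa)\,\omega_0\le\frac12$.

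If $Q(\cdot,a)$ is finite on $\nu$, then $T_aV=T_a(V1_F)$ on $\nu$. By Lemma 4A,

$$\operatorname{osc}_\nu C(\cdot,a)+\operatorname{osc}_\nu T_aV\le(1+b)\,\omega(\mathcal A).$$

Whenever $\mathcal A$ separates infinite costs, all other actions contribute $\infty$ to each of $\mathcal L^-V$, $\mathcal LV$ and $\mathcal L^+V$ on $\nu$. Hence

$$\Delta^\pm\le(1+b)\,\omega(\mathcal A)\le1/(4\kappa).$$

For a refinement of $\mathcal A_*$, both parts of Theorem 2 apply and give (6). The assertion about sequences follows from (6) and Theorem 1(a). If $V$ is finite, every partition separates infinite costs, so Theorem 2(b) applies without reference to $\mathcal A_*$. ∎

### Proof of Corollary 1

**(a)** The functions $C(\cdot,a)$, $T_ah$ and $T_a(V1_F)$ are uniformly continuous. So partitions with small $\delta(\mathcal A)$ are fine. As in the preceding proof, $\Delta^\pm\to0$ among refinements of $\mathcal A_*$. Apply Theorem 2.

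**(b)** Each $V_N$ is continuous. From $s$, choose time-dependent actions whose expected $N$-step cost is $V_N(s)\le b$. By (3), $\mathbb E[\rho\wedge N]\le R$. Since $V\le C(\cdot,a)+T_aV$ for all $a$, Lemma 4B gives

$$V(s)\le V_N(s)+b\,P(\rho>N)\le V_N(s)+bR/N .$$

Thus $V$ is a uniform limit of continuous functions, and each $T_aV$ is uniformly continuous. It follows that $\Delta^\pm\to0$ as $\delta(\mathcal A)\to0$. Apply Theorem 2.

**(c)** Fix a fine refinement of $\mathcal A_*$ on whose regions some deterministic optimal strategy is constant. Refine it by cutting the ranges of $V|_F$ and of all $C(\cdot,a)$ into intervals of length $\eta\le1$. This gives $O(\eta^{-|Act|-1})$ regions.

On $F$ we have $T_aV\ge V-C(\cdot,a)$, with equality for the optimal action. So for $\nu\subseteq F$,

$$\inf_\nu V-\eta\le\mathcal L^-V(\nu)\le\mathcal L^+V(\nu)\le\sup_\nu V+\eta .$$

Hence $\Delta^\pm\le2\eta$. Take $\eta=\min\{\epsilon/(14R),\ 1/(8\kappa)\}$ and apply Theorem 2. ∎

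### Proof of Theorem 4

Write $\omega=\omega(\mathcal A)$. On the regions disjoint from $Z$, let $P$ be the substochastic transition matrix and $c$ the cost vector defined by $\tau$ and $\alpha$. Let $P'$ and $c'$ belong to another adversary $\alpha'$. By Lemma 4A, $|c'-c|\le\omega$, and $|(P'-P)f|\le\omega\|f\|$ for $f\ge0$.

The vector $t=\sum_nP^n\mathbf 1$ of expected stopping times satisfies $t\le R_\beta$, by (5) and Lemma 4B. Therefore

$$P't\le Pt+R_\beta\omega\le t-\tfrac12 .$$

Iteration gives $\sum_n(P')^n\mathbf 1\le2t\le2R_\beta$.

Let $e_N$ and $e'_N$ be the vectors of expected $N$-step costs under $\alpha$ and $\alpha'$. Then $0\le e_N\le\beta$ and

$$e'_{N+1}-e_{N+1}=(c'-c)+(P'-P)e_N+P'(e'_N-e_N).$$

By induction,

$$|e'_N-e_N|\le(1+\beta)\,\omega\sum_{n<N}(P')^n\mathbf 1\le2R_\beta(1+\beta)\,\omega .$$

Monotone convergence extends this to $N=\infty$.

For the laws, couple the runs under $\alpha$ and $\alpha'$. While they agree, use the same action and a maximal coupling of the successor regions. In each step before stopping, they separate with conditional probability at most $\omega$. So the probability that they ever separate is at most $\omega\|t\|\le R_\beta\omega$.

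Apply both estimates with $\alpha'=\alpha^+$ and with $\alpha'=\alpha^-$, and use the triangle inequality. ∎

### Proof of Theorem 5

Let $X=\{U<\infty\}$. Let $M_i$ be the largest finite value of $U_i$, or $0$ if there is none.

**Step 1: a Bellman equation for $U$.** By (4), $U_i=\min_aQ_i(\cdot,a)$, and $Q_i$ decreases in $i$. If $a$ is not certified at $s$, then $Q_i(s,a)=\infty$ for all $i$.

Suppose instead that $Q_j(s,a)<\infty$. For every $s'\in[s]_j$, the measure $T(s',a)$ is concentrated on $\{U_j<\infty\}$. On this set $U_i\le M_j$ for all $i\ge j$. Lemma 4A gives

$$0\le Q_i(s,a)-C(s,a)-T_aU_i(s)\le(1+M_j)\,\omega(\mathcal A_i)\qquad(i\ge j).$$

By bounded convergence, $T_aU_i(s)\to T_aU(s)<\infty$. Hence

$$U(s)=\min_{a\text{ certified at }s}\big(C(s,a)+T_aU(s)\big). \tag{10}$$

In particular, certified actions are available exactly on $X$, and they lead almost surely into $X$.

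**Step 2: $U$ is bounded on $X$.** The sets $B_j=\{s\in X:U_j(s)>j\}$ decrease to $\emptyset$. By Lemma 1 we can fix $j$ such that $T(s,a,B_j)\le\frac12$ for all $s$ and $a$.

Let $i\ge j$, and suppose that $U_i$ has a finite value. Choose a region $\nu\in\mathcal A_i$ and an action $a$ such that $U_i=Q_i(\cdot,a)=M_i$ on $\nu$. For $s\in\nu$, the measure $T(s,a)$ is concentrated on $\{U_i\le M_i\}\subseteq X$. On $X\setminus B_j$ we have $U_i\le j$. Therefore

$$M_i\le\bar c+j+\tfrac12M_i .$$

So $M_i\le2(\bar c+j)$ for all $i\ge j$, and $U\le2(\bar c+j)$ on $X$.

**Step 3: proof of (7).** For $s\in Z$ we have $\rho=0$, and there is nothing to prove. Let $s\notin Z$, and let $\sigma$ be an admissible strategy for which the expectation in (7) is finite. By (3), $\rho<\infty$ almost surely. The run stays in $X$ up to time $\rho$. By (10) and Lemma 4B,

$$U(s)\le\mathbb E_{s,\sigma}\Big[\sum_{n<\rho\wedge N}C(s_n,a_n)+U(s_{\rho\wedge N})\Big]. \tag{11}$$

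Step 2 allows us to let $N\to\infty$. This shows that $U(s)$ is at most the right side of (7).

The reverse inequality is trivial if $U(s)=\infty$. Otherwise, let $\sigma$ choose on $X$ the first minimizing action in (10), in a fixed ordering of $Act$. This strategy is admissible, and (11) is then an equality for every $N$. Fatou's lemma gives the reverse inequality.

**Step 4: the criterion.** Assume conditions 1 and 2. A strategy that chooses certified optimal actions on $F$ stays in $F$ and has cost $V$. By (7), $U\le V$ on $F$. Since $U\ge V$ everywhere, $U=V$. Conversely, if $U=V$, then condition 2 is immediate and (10) gives condition 1.

Finally, applying (4) to $u=\infty\cdot1_{S\setminus G}$ shows that every $U_i$ vanishes on $G$. In particular, all actions are certified on $G$. If $Z=G$, condition 2 therefore holds and the terminal term in (7) vanishes. ∎

### Proof of Corollary 2

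By Theorem 1(a), only the upper bounds need attention.

**(a)** For $0<\epsilon\le1$, let $\mathcal M^\epsilon$ be $\mathcal M$ with costs $C+\epsilon1_{S\setminus G}$, and let $V^\epsilon$ be its optimal cost. Every partition has the same imprecision in both models, so $\mathcal M^\epsilon$ is totally bounded. The zero set of $V^\epsilon$ is $G$.

Let $\sigma$ reach $G$ almost surely from $s$. The set of all states from which it does so has the property in $(*)$ for $\mathcal M^\epsilon$. Hence $V^\epsilon(s)<\infty$. Such a strategy exists for every $s$, so $V^\epsilon$ is finite. By Proposition 1 it is bounded.

Every partition therefore refines the qualitative partition of $\mathcal M^\epsilon$. Since upper bounds are monotone in the costs, Theorem 3 gives $U\le V^\epsilon$.

For $s$ and $\sigma$ as above, Lemma 4B gives

$$V^\epsilon(s)\le\mathbb E_{s,\sigma}\sum_nC(s_n,a_n)+\epsilon N+\|V^1\|\,P_{s,\sigma}(s_N\notin G).$$

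Let $\epsilon\to0$, then $N\to\infty$, and take the infimum over $\sigma$. This yields $U(s)\le V(s)$.

**(b)** For necessity, fix $s\in F\setminus G$. Take nested dyadic grids with origin $s+(\frac13,\dots,\frac13)$, so that $s$ is interior to its cube at every level. Intersect the cubes with $G$ and with $S\setminus G$. If the conjecture holds for this sequence, Theorem 5 provides an optimal action $a$ and an index $i$ with $Q_i(s,a)<\infty$. We have $Q(\cdot,a)\le Q_i(s,a)$ on $[s]_i$, and $Q(\cdot,a)=0$ on $G$. So $Q(\cdot,a)$ is finite near $s$.

For sufficiency, (8) gives $F=\bigcup_a\{s:T(s,a,F)=1\}$, which is closed. The stated condition makes $F\setminus G$ open in $S\setminus G$ as well.

If $S\setminus G$ is connected, it follows that $F=G$ or $F=S$. Conversely, each of these two cases implies the condition. In both, every partition refines $\mathcal A_*$, and Theorem 3 applies.

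Suppose that $S\setminus G$ is closed. Then $G$ is open in $S$, so the condition holds at every $s\in F$. Fix $\epsilon>0$ and $s\in F$, and let $a$ be the action supplied by the condition. Near $s$, the function $T_aV=T_a(V1_F)$ is continuous. Also, $V=\sup_nV_n$ is lower semicontinuous. Hence $s$ has an open neighbourhood $O_s$ such that

$$\sup_{O_s}C(\cdot,a)+\sup_{O_s}T_aV\le V(s)+\epsilon,\qquad \inf_{O_s}V\ge V(s)-\epsilon .$$

The sets $O_s$ together with $S\setminus F$ form an open cover of $S$. If $\delta(\mathcal A)$ is smaller than a Lebesgue number of this cover, every region that meets $F$ lies in some $O_s$. Then $\Delta^+\le2\epsilon$.

Partitions with small $\delta(\mathcal A)$ are fine, and $\mathcal L^+V=0$ on $Z=G$. Theorem 2(a) now gives convergence on $F$. Outside $F$, both $V$ and the upper bounds are infinite. ∎

### Proof of Lemma 3

Consider the regions that have positive area outside $D$. They cover $S\setminus D$ up to a null set, so their closures cover the unit circle. One of these finitely many closures, say that of $\nu_0$, contains two distinct points of the circle. By convexity it contains their midpoint, which is interior to $D$.

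A planar convex set of positive area has the same closure as its interior. So the interior of $\nu_0$ meets the interior of $D$, and $\nu_0\cap D$ has positive area. ∎
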